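# Approximate common solutions of inconsistent families of variational inequalities and fixed point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a finite family of inverse strongly-monotone variational inequalities and quasi-nonexpansive fixed point problems in a Hilbert space. Suppose that some ball of known radius $r$, lying within distance $M$ of the starting point, meets every solution set. The radius need not be small. For $0<\epsilon\le M$ we find a point within $\sqrt{r^2+\epsilon^2}$ of an $\epsilon$-approximate solution of every problem. Our process evaluates each operator $O(M^2/\epsilon^2)$ times, solves auxiliary convex projection problems, and tolerates nonsummable errors of size $\epsilon^2/(40M)$. Neither bound depends on the number of problems. For deterministic methods in infinite dimensions, both are optimal in the worst case up to absolute constants.

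**Keywords.** Computational error, Hilbert space, inconsistent problem, quasi-nonexpansive mapping, variational inequality.

## 1. Introduction

Takahashi and Toyoda [14] proved weak convergence of a projection method that solves an inverse strongly-monotone variational inequality together with a fixed point problem. Zaslavski [15, 16] estimated how many iterations it needs to reach an approximate solution. In [17] he treated a finite family of problems, each visited at least once in every *sweep* of $l$ iterations, with an error of at most $\delta$ per iteration.

His most general result under nonsummable errors [17, Theorem 7.1] assumes that a ball of radius $r$ meets all the solution sets. It yields a point within $\epsilon$ of an $\epsilon$-approximate solution of each problem. We improve this result in two stages. The table gives orders of magnitude, with $M$ a bound on the initial data and with the operator constants and step size bounds held fixed.

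| | admissible $r$ | admissible $\delta$ | sweeps | final distance |
|---|---|---|---|---|
| [17, Theorem 7.1] | $\epsilon^2/(l^3M^3)$ | $\epsilon^2/(l^3M^3)$ | $l^2M^4/\epsilon^2$ | $\epsilon$ |
| Theorem 4.1 (same process) | $\epsilon/l$ | $\epsilon^2/(l^2M)$ | $lM^2/\epsilon^2$ | $\epsilon$ |
| Theorem 5.1 (new process) | any $r\le M$ | $\epsilon^2/M$ | $M^2/\epsilon^2$ | at most $r+\epsilon$ |

In the first row we read $\epsilon_0^{-2}$ in [17, (7.2)] as $\epsilon_0^2$, as the proof there requires.

The original process cannot go beyond $r$ of order $\epsilon/l$ (Example 4.2). Our main result, Theorem 5.1, therefore evaluates the same operators, under the same controls, at differently chosen points. Its output is almost as close to the approximate solutions as the centre of the assumed ball is to the exact ones. The price is that half-spaces must be stored and auxiliary projections computed. These projections may be inexact, and our bounds count only operator evaluations.

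Section 6 removes the need to know $r$, at the cost of a logarithmic factor. For nonexpansive operators it also separates the accuracy of the residuals from that of the distances. Section 7 gives lower bounds for deterministic methods.

Inconsistent feasibility problems are surveyed in [7]. The limit cycles of periodic projections onto three or more sets have no general variational characterization [2]. Smallest intersecting balls are computed in [1, 18] by methods that optimize directly over the individual sets. Best approximation pairs and tuples for intersections of simple sets are studied in [4, 6]. In our problem each set is known only through inexact values of an operator that fixes it.

For $r=0$, the order $M^2/\epsilon^2$ is the classical Fejér estimate for applying the most violated operator. The difficulty for $r>0$ is that each of the $m$ problems has its own unknown solution. In a product space formulation the squared initial distance contains a term $mr^2$, which Fejér estimates inherit.

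We use the cuts and anchored projections of Haugazeau [9] and of the shrinking projection method [13], which was studied under nonsummable errors in [10]. The new ingredient is that every problem keeps its own anchor and renews it only after finding an approximate solution. We show that a long delay makes an older approximate solution good enough. This removes the factor $m$.

## 2. Preliminaries

Let $H$ be a real Hilbert space and $U\subset H$ a nonempty closed convex set. We write $B(x,r)$ for the closed ball and $d(x,C)$ for the distance to a set. The metric projection $P_C$ onto a nonempty closed convex set $C$ is firmly nonexpansive [3] and satisfies
$$\|x-v\|^2\ge \|x-P_Cx\|^2+\|P_Cx-v\|^2,\qquad x\in H,\ v\in C. \tag{2.1}$$

Fix $\alpha>0$, $0<a\le b\le2\alpha$ and $\bar c\in[0,1]$. Let $\mathcal L_1$ be a finite set of pairs $(F,K)$, where $K\subset U$ is nonempty, closed and convex and $F:U\to H$ satisfies
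$$\langle Fx-Fy,x-y\rangle\ge\alpha\|Fx-Fy\|^2,\qquad x,y\in U. \tag{2.2}$$
In [17] this inequality is stated on $K$ but used on $U$. Let $\mathcal L_2$ be a finite set of mappings $T:U\to U$ with
$$\|Tx-u\|^2\le\|x-u\|^2-\bar c\|x-Tx\|^2,\qquad x\in U,\ u\in\operatorname{Fix}(T). \tag{2.3}$$
They need not be continuous. Unlike [17], we allow $\bar c=0$ and $b=2\alpha$.

The exact and approximate solution sets of [17] are
$$S(F,K)=\{z\in K:\langle Fz,\xi-z\rangle\ge0\ \ \forall\xi\in K\},$$
$$S_\epsilon(F,K)=\{z\in U: d(z,K)\le\epsilon,\ \langle Fz,\xi-z\rangle\ge-\epsilon\|\xi-z\|-\epsilon\ \ \forall \xi\in K\},$$
$$\operatorname{Fix}_\epsilon(T)=\{z\in U:\|z-Tz\|\le\epsilon\}.$$

Let $J=\mathcal L_1\cup\mathcal L_2\neq\emptyset$. For $j=(F,K)$ put $Z_j=S(F,K)$ and $\mathcal T_j=\{P_K(I-\lambda F):\lambda\in[a,b]\}$. For $j=T$ put $Z_j=\operatorname{Fix}(T)$ and $\mathcal T_j=\{T\}$. In both cases let
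$$Z_j(\epsilon)=\bigcup_{T\in\mathcal T_j}\operatorname{Fix}_\epsilon(T).$$

Fix an integer $l\ge\operatorname{Card}(J)$. Let $\mathcal R$ consist of the sequences $A(0),A(1),\dots$ in $\bigcup_j\mathcal T_j$ in which any $l$ consecutive terms include a member of every $\mathcal T_j$. Sweep $t$ consists of the indices $tl,\dots,(t+1)l-1$.

Given a starting point $x_0\in U$ and numbers $r\ge0$, $M>0$, our basic assumption is:

**(H)** There are $u_*\in U$ and $u_j\in Z_j$, $j\in J$, with $\|u_j-u_*\|\le r$ and $\|x_0-u_*\|+r\le M$.

## 3. Auxiliary Results

The first lemma collects standard facts. Put $c=\min\{\bar c,\,1-b/(2\alpha)\}\in[0,1]$.

**Lemma 3.1.** *For $j\in J$, $T\in\mathcal T_j$, $u\in Z_j$ and $x\in U$,*
$$\|Tx-u\|^2\le\|x-u\|^2-c\|x-Tx\|^2. \tag{3.1}$$
*If $j=(F,K)$, then $T$ is nonexpansive, and for every $\epsilon>0$,*
$$d(x,S_{\epsilon/a}(F,K))\le d(x,Z_j(\epsilon))+\epsilon. \tag{3.2}$$

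*Proof.* Only $T=P_KG$ with $G=I-\lambda F$ needs attention. By (2.2), $G$ is nonexpansive, and hence so is $T$. Also $Tu=u$. With $y=Tx$ and $e=Fx-Fu$, firm nonexpansiveness and (2.2) give
$$\begin{aligned}\|y-u\|^2&\le\|x-u-\lambda e\|^2-\|x-y-\lambda e\|^2\\&\le\|x-u\|^2-\|x-y\|^2+2\lambda\big(\|e\|\|x-y\|-\alpha\|e\|^2\big).\end{aligned}$$
The last bracket is at most $\|x-y\|^2/(4\alpha)$, which proves (3.1).

Now let $z\in\operatorname{Fix}_\epsilon(T)$, $y=Tz$ and $\xi\in K$. We have $\langle y-Gz,\xi-y\rangle\ge0$ and $\lambda Fy=(y-Gz)+(Gz-Gy)$. Hence $\lambda\langle Fy,\xi-y\rangle\ge-\epsilon\|\xi-y\|$. Thus $y\in S_{\epsilon/a}(F,K)$, and (3.2) follows. □

**Lemma 3.2.** *Let $C$ be closed and convex, $w\in C$, $x\in H$ and $p,p'\in B(x,\beta)$. Then*
$$\|x-P_Cp'\|^2\le\|x-w\|^2-\tfrac12\big(\|p-w\|^2-d(p,C)^2\big)+3\beta^2.$$

*Proof.* Put $z=P_Cp$, $z'=P_Cp'$ and $g=\|p-w\|^2-\|p-z\|^2$. By (2.1), $g\ge\|w-z\|^2$. Therefore
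$$\|x-w\|^2-\|x-z\|^2=g+2\langle x-p,z-w\rangle\ge g-2\beta\sqrt g\ge g/2-2\beta^2.$$
Similarly,
$$\begin{aligned}\|x-z\|^2-\|x-z'\|^2&=\|p'-z\|^2-\|p'-z'\|^2+2\langle x-p',z'-z\rangle\\&\ge\|z-z'\|^2-2\beta\|z-z'\|\ge-\beta^2.\end{aligned}$$
Add the two inequalities. □

The next lemma is a discrete form of F. Riesz's rising sun argument.

**Lemma 3.3.** *Let $X_0\supset\dots\supset X_N$ be closed convex sets with $x_0\in X_0$ and $d(x_0,X_N)\le M$. Let $x_t=P_{X_t}x_0$ and $\kappa>0$. There is $t\in\{0,\dots,N\}$ with $t\ge N-M^2/\kappa$ such that*
$$\|x_t-x_s\|^2\le\kappa(t-s),\qquad s=0,\dots,t.$$

*Proof.* Let $t$ minimize $\phi(s)=\|x_s-x_0\|^2-\kappa s$ on $\{0,\dots,N\}$. Then $-\kappa t\le\phi(t)\le\phi(N)\le M^2-\kappa N$. For $s\le t$ we have $x_t\in X_s$, so (2.1) gives
$$\|x_t-x_s\|^2\le\|x_t-x_0\|^2-\|x_s-x_0\|^2\le\kappa(t-s).\qquad\square$$

**Lemma 3.4.** *Let $0=s_1<\dots<s_k<s_{k+1}=t$ and $s_2\le t/2$. Then $t-s_{i-1}\le4(s_{i+1}-s_i)$ for some $i\in\{2,\dots,k\}$.*

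*Proof.* Put $\rho_i=t-s_i$. By assumption $k\ge2$ and $\rho_1\le2\rho_2$. Take the largest $i\in\{2,\dots,k\}$ with $\rho_{i-1}\le2\rho_i$. Then $\rho_{i+1}\le\rho_i/2$, by maximality if $i<k$ and because $\rho_{k+1}=0$ if $i=k$. Hence $s_{i+1}-s_i\ge\rho_i/2\ge\rho_{i-1}/4$. □

## 4. Inexact Iterates of the Original Process

We first determine how much inconsistency the process of [17] tolerates.

**Theorem 4.1.** *Assume (H), $c>0$, $0<\epsilon\le M$ and*
$$r\le\frac{c\epsilon}{8l},\qquad 0\le\delta\le\frac{c\epsilon^2}{128\,l^2M}.$$
*Let $A\in\mathcal R$, and let $\{x_i\}\subset U$ satisfy $\|x_{i+1}-A(i)x_i\|\le\delta$ for all $i\ge0$. Then there is an integer $t\in[0,16lM^2/(c\epsilon^2)]$ such that*
$$d(x_i,Z_j(\epsilon))\le\epsilon,\qquad j\in J,\quad i=tl,\dots,(t+1)l.$$

*Proof.* Put $y_i=A(i)x_i$, $h_i=\|x_i-y_i\|$ and $D_i=\|x_i-u_*\|$. If $A(i)\in\mathcal T_j$, then (3.1) gives
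$$\begin{aligned}\|y_i-u_*\|^2-D_i^2&=\|y_i-u_j\|^2-\|x_i-u_j\|^2+2\langle y_i-x_i,u_j-u_*\rangle\\&\le-ch_i^2+2rh_i\le-ch_i^2/2+2r^2/c.\end{aligned}$$
Moreover, $D_{i+1}\le D_i+2r+\delta$ and $D_{i+1}^2\le\|y_i-u_*\|^2+2\delta D_{i+1}$.

Let $E_t$ be the sum of $h_i^2$ over sweep $t$. Suppose that $D_{tl}\le M$ and $E_t>\epsilon^2/(4l)$. Then $D_i\le2M$ for $tl\le i\le(t+1)l$, and
$$D_{tl}^2-D_{(t+1)l}^2\ge\frac{c\epsilon^2}{8l}-\frac{2lr^2}{c}-4lM\delta\ge\frac{c\epsilon^2}{16l}.$$
By induction, $E_t\le\epsilon^2/(4l)$ for some $t\le16lM^2/(c\epsilon^2)$.

In this sweep $\sum h_i\le\epsilon/2$ by the Cauchy–Schwarz inequality. The points $x_{tl},\dots,x_{(t+1)l}$ are therefore within $\epsilon/2+l\delta\le\epsilon$ of one another. Since $A\in\mathcal R$, each $Z_j(\epsilon)$ contains one of them. □

**Example 4.2.** The order $\epsilon/l$ of the bound on $r$ is sharp. Let $U=\mathbb R^2$, let $l$ be a multiple of $4$, and put $\theta=2\pi/l$ and $n_i=(\cos i\theta,\sin i\theta)$. Take the $l$ pairs $(0,K_i)$, where $K_i=\{x:\langle x,n_i\rangle=r\}$. Every $K_i$ meets $B(0,r)$. Set
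$$x_i=r\big(n_i-\cot(\theta/2)\,n_{i+l/4}\big).$$
The identity $\sin\theta+\cot(\theta/2)\cos\theta=\cot(\theta/2)$ gives $x_{i+1}=P_{K_{i+1}}x_i$. However,
$$d(x_i,K_{i+l/4})=r(1+\cot(\pi/l))>rl/4.$$
Here the approximate solution sets are the $\epsilon$-neighbourhoods of the lines. If $r\ge8\epsilon/l$, the conclusion of Theorem 4.1 fails for every iterate, even with $\delta=0$.

## 5. Inexact Iterates of the Anchored Process

We now define a process that needs no smallness assumption on $r$. Fix $A\in\mathcal R$, $r\ge0$, $\epsilon>0$ and an error level $\delta\ge0$. Problem $j$ maintains a closed convex set $C_j^t$ and an index $s_j(t)\le t$. Initially $C_j^0=U$ and $s_j(0)=0$. For $t=0,1,\dots$ perform the following steps.

**Step 1.** Define
$$X_t=\{x\in U:d(x,C_j^t)\le r\ \text{ for all } j\in J\},\qquad x_t=P_{X_t}x_0.$$
If $X_t=\emptyset$, abandon the process. Otherwise compute $\tilde x_t\in U\cap B(x_t,\delta)$. If the ball $B(\tilde x_t,\sqrt{r^2+\epsilon^2})$ contains, for every $j$, a point previously accepted for $j$, halt and return $\tilde x_t$ with these points.

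**Step 2.** For each $j$, let $T$ be the first member of $\mathcal T_j$ in sweep $t$ of $A$. Call $x_{s_j(t)}$ the *anchor* of $j$, and define
$$z_j^t=P_{C_j^t}\,x_{s_j(t)}.$$
Compute $z\in U\cap B(z_j^t,\delta)$ and $y\in B(Tz,\delta)$.

- If $\|z-y\|\le9\epsilon/10$, *accept* $z$ for $j$. Put $C_j^{t+1}=C_j^t$ and $s_j(t+1)=t+1$.
- Otherwise *reject* $z$. Put $s_j(t+1)=s_j(t)$ and
$$C_j^{t+1}=\big\{v\in C_j^t:\langle z-y,z-v\rangle\ge\tfrac25\|z-y\|^2\big\}.$$

Each sweep uses one evaluation per problem. The exact points $x_t$ and $z_j^t$ are never needed, only approximations to them. If $U=H$, then $z_j^t$ is a projection onto a polyhedron, and $x_t$ solves a finite-dimensional second-order cone program.

**Theorem 5.1.** *Assume (H), $0<\epsilon\le M$ and*
$$\delta\le\frac{\epsilon^2}{40M}. \tag{5.1}$$
*For every $A\in\mathcal R$ and every choice of the errors, the anchored process is never abandoned and halts after at most*
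$$N=\lceil252M^2/\epsilon^2\rceil$$
*sweeps. It returns $x\in U$ and $z_j\in Z_j(\epsilon)$ such that*
$$\|x-z_j\|\le\sqrt{r^2+\epsilon^2},\qquad j\in J.$$

To express this in the terms of [17], let $0<\epsilon_1\le M$ and take $\epsilon=\min\{a,1/4\}\epsilon_1$. By (3.2),
$$d(x,S_{\epsilon_1}(F,K))\le r+\epsilon_1/2,\qquad d(x,\operatorname{Fix}_{\epsilon_1}(T))\le r+\epsilon_1/2$$
for all $(F,K)\in\mathcal L_1$ and $T\in\mathcal L_2$. No bound on $\|Fu_*\|$ is required. The only property of $T\in\mathcal T_j$ used in the proof is
$$\|Tz-u_j\|\le\|z-u_j\|,\qquad z\in U. \tag{5.2}$$

**Proof of Theorem 5.1.** Since $\delta\le\epsilon/40$, every point accepted for $j$ belongs to $Z_j(\epsilon)$. We let the process run without halting and show that the test in Step 1 succeeds for some $t\le N$. Put $\sigma=\epsilon/3$.

**Lemma 5.2.** *For all $t$ and $j$ we have $u_j\in C_j^t$, $u_*\in X_t$ and $\|x_t-u_j\|\le M$. If problem $j$ has anchor $p$ and rejects its point in sweep $t$, then*
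$$d(p,C_j^{t+1})^2\ge d(p,C_j^t)^2+\sigma^2. \tag{5.3}$$

*Proof.* We use induction on $t$. Suppose that $u_j\in C_j^t$ for all $j$, as is true for $t=0$. Then the closed convex set $X_t$ contains $u_*$. Hence $\|x_t-u_*\|\le\|x_0-u_*\|$, and $\|x_t-u_j\|\le M$ by (H).

An acceptance leaves $C_j^t$ unchanged, so consider a rejection. The anchor $p$ is one of $x_0,\dots,x_t$. Thus $\|z_j^t-u_j\|\le\|p-u_j\|\le M$ and $\|z-u_j\|\le M+\delta$. By (5.2) and (5.1),
$$\|y-u_j\|^2\le\|z-u_j\|^2+\delta(2M+3\delta)\le\|z-u_j\|^2+3\epsilon^2/40.$$
Since $\|z-y\|>9\epsilon/10$, it follows that
$$2\langle z-y,z-u_j\rangle\ge\|z-y\|^2-3\epsilon^2/40\ge\tfrac45\|z-y\|^2.$$
So $u_j\in C_j^{t+1}$, which completes the induction.

Every $v\in C_j^{t+1}$ satisfies $\|v-z\|\ge\frac25\|z-y\|>0.36\,\epsilon$, and therefore $\|v-z_j^t\|>0.335\,\epsilon>\sigma$. Inequality (2.1) for $C_j^t$ now gives (5.3). □

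The sets $X_t$ decrease, and $N\ge28M^2/\sigma^2$. Lemma 3.3 with $\kappa=\sigma^2/24$ provides $t$ such that
$$4M^2/\sigma^2\le t\le N,\qquad\|x_t-x_s\|^2\le\frac{\sigma^2}{24}(t-s)\quad(0\le s\le t). \tag{5.4}$$
We show that this one index $t$ works for every problem.

Fix $j$. Let $0=s_1<\dots<s_k$ be the distinct values of $s_j(0),\dots,s_j(t-1)$, and put $s_{k+1}=t$. In the sweeps $s_i,\dots,s_{i+1}-1$ the anchor of $j$ is $x_{s_i}$. All these sweeps, except possibly the last, end in rejection for $j$. By (5.3) and the nesting of the sets,
$$d(x_{s_i},C_j^t)^2\ge d(x_{s_i},C_j^{s_i})^2+(s_{i+1}-s_i-1)\sigma^2,\qquad i=1,\dots,k. \tag{5.5}$$
The left side is at most $M^2$. Taking $i=1$, we obtain
$$s_2\le1+M^2/\sigma^2\le2M^2/\sigma^2\le t/2.$$

Choose $i\in\{2,\dots,k\}$ by Lemma 3.4, and put
$$L=s_{i+1}-s_i,\qquad p=x_{s_i},\qquad p'=x_{s_{i-1}},\qquad C=C_j^{s_i}.$$
Since $t-s_{i-1}\le4L$, (5.4) shows that $p,p'\in B(x_t,\beta)$ with $\beta^2=L\sigma^2/6$.

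In sweep $s_i-1$, problem $j$ had anchor $p'$ and accepted a point, which we call $z_j$. Its set did not change in that sweep, so
$$\|z_j-P_Cp'\|\le\delta.$$
Since $x_t\in X_t$, there is $w\in C_j^t\subset C$ with $\|x_t-w\|\le r$. By (5.5),
$$\|p-w\|^2-d(p,C)^2\ge(L-1)\sigma^2.$$
Lemma 3.2 now yields a bound in which the delay $L$ cancels:
$$\|x_t-P_Cp'\|^2\le r^2-\frac{(L-1)\sigma^2}{2}+\frac{L\sigma^2}{2}=r^2+\frac{\epsilon^2}{18}.$$

Finally, $\sqrt{r^2+\epsilon^2/18}\le2M$, and (5.1) gives
$$\|\tilde x_t-z_j\|^2\le\Big(\sqrt{r^2+\epsilon^2/18}+2\delta\Big)^2\le r^2+\frac{\epsilon^2}{18}+8M\delta+4\delta^2\le r^2+\epsilon^2.$$
As $j$ was arbitrary, the test in Step 1 succeeds at time $t$. □

## 6. Two Extensions of Theorem 5.1

The first extension competes with the best radius without knowing it.

**Theorem 6.1.** *Let $0<\epsilon\le R$, $\delta\le\epsilon^2/(80R)$ and $d(x_0,Z_j)\le R$ for all $j$. Put*
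$$r_*=\inf_{u\in U\cap B(x_0,R)}\ \max_{j\in J}d(u,Z_j),\qquad k=\lceil R^2/\epsilon^2\rceil.$$
*Without knowledge of $r_*$, at most $\lceil\log_2(k+1)\rceil$ runs of the anchored process, each of at most $\lceil1008R^2/\epsilon^2\rceil$ sweeps, give $x\in U$ with*
$$d(x,Z_j(\epsilon))\le\sqrt{r_*^2+2\epsilon^2},\qquad j\in J.$$

*Proof.* To test $i\in\{0,\dots,k-1\}$, run the process with $r=\epsilon\sqrt i<R$. Call $i$ a success if the run halts with an output within the stated number of sweeps, and a failure otherwise. Declare $-1$ a failure, and declare $k$ a success with output $x_0$.

A success $i$ always gives a point within $\epsilon\sqrt{i+1}$ of every $Z_j(\epsilon)$. A failure $i\ge0$ implies $\epsilon\sqrt i\le r_*$, since otherwise Theorem 5.1 applies with $M=2R$. Bisection finds a failure $i-1$ adjacent to a success $i$ in at most $\lceil\log_2(k+1)\rceil$ tests. For this $i$ we have $(i+1)\epsilon^2\le r_*^2+2\epsilon^2$. □

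The second extension concerns nonexpansive operators, and so covers every family $\mathcal L_1$. It uses Browder's approximating contractions [5]. Trade-offs between two accuracies also arise for hierarchical variational inequalities; see [8].

**Theorem 6.2.** *Assume (H), and let $T_j\in\mathcal T_j$ be nonexpansive for each $j$. Let $\eta>0$, $\gamma\ge0$, $\Gamma=\eta+\gamma\le M$ and $\delta\le\eta\Gamma/(5760M)$. Suppose that evaluations and auxiliary projections return points of $U$ with error at most $\delta$. Then at most $4\cdot10^4M^2/(\eta\Gamma)$ evaluations of each $T_j$ give $x\in U$ with*
$$d(x,\operatorname{Fix}_\eta(T_j))\le r+\gamma,\qquad j\in J.$$

With $\gamma=0$ there is no loss in the radius at all.

*Proof.* Put $\epsilon=\Gamma/12$, $k=\lceil\Gamma/(3\eta)\rceil\le\Gamma/\eta$ and $q=k/(k+1)$. Then $q^k\le1/2$. For $z\in U$, let $Q_jz$ be the $k$th iterate, starting from $z$, of the contraction
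$$v\mapsto(1-q)z+qT_jv.$$
By induction on the iterates, $Q_j$ satisfies (5.2). It can be evaluated with error at most $k\delta\le\epsilon^2/(40M)$.

Theorem 5.1, applied to the mappings $Q_j$, gives $x\in U$ and $z_j\in\operatorname{Fix}_\epsilon(Q_j)$ with $\|x-z_j\|\le r+\epsilon$. Each $T_j$ is evaluated at most $k\lceil252M^2/\epsilon^2\rceil\le4\cdot10^4M^2/(\eta\Gamma)$ times.

Let $v_j$ be the fixed point of the contraction associated with $z_j$. Then $\|Q_jz_j-v_j\|\le\|z_j-v_j\|/2$, so $\|z_j-v_j\|\le2\epsilon$. Also $z_j-v_j=k(v_j-T_jv_j)$. Hence
$$\|v_j-T_jv_j\|\le2\epsilon/k\le\eta/2,\qquad\|x-v_j\|\le r+\Gamma/4.$$
Move $v_j$ towards $x$ by the distance $\min\{\eta/4,\|x-v_j\|\}$. Since $I-T_j$ is $2$-Lipschitz, the resulting point lies in $\operatorname{Fix}_\eta(T_j)$. It is within $r+\gamma/4$ of $x$. □

## 7. Optimality of the Estimates

We show that two affine variational inequalities already force the orders in Theorems 5.1 and 6.2. The proof uses the resisting oracle technique of [11]. Shift operators are a standard source of such bounds; see [12] for a single fixed point problem.

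**Theorem 7.1.** *Let $U=H$ be infinite-dimensional, $0\le r\le R$, $\eta>0$, $\gamma\ge0$ and $\Gamma=\eta+\gamma\le R/32$. Consider a deterministic method that adaptively chooses $n$ points, receives at each the values of two unknown operators $F_+,F_-$ with error at most $\delta$, and returns a point $x$. Suppose that*
$$n\le\frac{R^2}{100\,\eta\Gamma}\qquad\text{or}\qquad\delta\ge\frac{64\,\eta\Gamma}{R}.$$
*Then there are affine operators $F_\pm$ satisfying (2.2) with $\alpha=1/2$, a point $u_*$ with $\|u_*\|=R$ and $B(u_*,r)\cap S(F_\pm,H)\ne\emptyset$, and admissible answers for which*
$$\max_\pm d(x,S_\eta(F_\pm,H))>r+\gamma.$$
*In the first case the answers can be exact.*

These instances satisfy (H) with $x_0=0$ and $M=2R$. Moreover,
$$S_\eta(F_\pm,H)=\{z:\|F_\pm z\|\le\eta\}=\operatorname{Fix}_{\eta/2}(I-F_\pm/2).$$
Thus, for $r\le M/2$ and accuracies small compared with $M$, the evaluation count and error level in Theorem 6.2 are optimal up to absolute constants. Taking $\eta=2\epsilon$ and $\gamma=\epsilon$ gives the same conclusion for Theorem 5.1.

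*Proof.* Write $H=\mathbb R\oplus H_0$ and put
$$\omega=\eta/\Gamma\le1,\qquad\beta=8\Gamma/R,\qquad\mu=\omega\beta^2=64\eta\Gamma/R^2\le1/16,\qquad q=\sqrt{1-\mu}.$$
Let $u,w\in H_0$ satisfy $\|u\|=R$ and $\|w\|=1$, and let $V$ be a linear operator on $H_0$ with $\|V\|\le1$. Define
$$F_\pm(\tau,h)=\Big(\omega\big(\tau\mp r\pm\beta\langle w,h-u\rangle\big),\ (I-qV)(h-u)\Big).$$
These operators vanish at $(\pm r,u)$, so we take $u_*=(0,u)$.

The linear part of $F_\pm$ sends $(\tau,h)$ to $(\omega p,g)$, where $p=\tau\pm\beta\langle w,h\rangle$ and $g=h-qVh$. We have
$$2\tau p\ge p^2-\beta^2\|h\|^2,\qquad2\langle g,h\rangle\ge\|g\|^2+\mu\|h\|^2.$$
Hence $2(\omega\tau p+\langle g,h\rangle)\ge\omega^2p^2+\|g\|^2$, which is (2.2) with $\alpha=1/2$.

It suffices to arrange that the output $x=(\tau,h)$ satisfies
$$h\perp w,\qquad\text{while}\qquad\langle w,u\rangle\ge R/2. \tag{7.1}$$
Indeed, choose the sign for which $\pm\tau\le0$, and consider the functional $(\tau',h')\mapsto\pm\tau'+\beta\langle w,h'\rangle$. It is nonpositive at $x$. By the first coordinate of $F_\pm$, on $S_\eta(F_\pm,H)$ it is at least
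$$r+\beta R/2-\eta/\omega=r+3\Gamma.$$
Its norm is at most $1+\beta^2/2$, and
$$(r+\Gamma)(1+\beta^2/2)\le r+\Gamma+R\beta^2\le r+3\Gamma.$$
So $d(x,S_\eta(F_\pm,H))\ge r+\Gamma>r+\gamma$.

*First case.* At the $k$th query $(\tau_k,h_k)$, choose a unit vector $e_k\in H_0$ orthogonal to $h_1,\dots,h_k$ and $e_1,\dots,e_{k-1}$. Answer
$$\Big(\omega(\tau_k\mp r\mp\beta Rq^n),\ \ h_k-q\sum_{i<k}\langle h_k,e_i\rangle e_{i+1}-R\sqrt\mu\,e_1\Big).$$
After the output is given, extend the orthonormal sequence by vectors $e_{n+1},e_{n+2},\dots$ orthogonal to $h,h_1,\dots,h_n$. Let $Ve_i=e_{i+1}$, with $V=0$ on the orthogonal complement of the sequence. Put
$$u=R\sqrt\mu\sum_{i\ge1}q^{i-1}e_i,\qquad w=\sqrt\mu\sum_{i>n}q^{i-n-1}e_i.$$
Then $\|u\|=R$, $\|w\|=1$, $(I-qV)u=R\sqrt\mu\,e_1$ and $\langle w,u\rangle=Rq^n$. Since $h_k\perp e_i$ for $i\ge k$, all the answers were exact. Finally, $q^{2n}\ge1-n\mu\ge0.36$, so (7.1) holds.

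*Second case.* Answer each query $(\tau_k,h_k)$ by
$$\big(\omega(\tau_k\mp r\mp\beta R),\ (1-q)h_k\big).$$
After the output is given, choose a unit vector $w\in H_0$ orthogonal to $h,h_1,\dots,h_n$, and set $u=Rw$ and $V=I$. Then (7.1) holds, and each answer has error $(1-q)R\le\mu R\le\delta$. □
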